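# Fairness-Aware Contextual Track-and-Stop: Short Proofs and Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments on heterogeneous populations must find the best treatment for each subgroup without withholding any treatment from it. Gan et al. (2026) propose the F-CTSD algorithm for this task and state that it is fair, correct and asymptotically optimal. We give short, elementary proofs of these guarantees for one-parameter exponential families, with three corrections that we show to be necessary.

- The published stopping rule has error at most $\delta$ for Bernoulli and known-variance Gaussian rewards. For general families the bound is $\delta\log(e/\delta)$, and this order is attained.
- The published exploration schedule suffices when all fairness thresholds are positive. When some are zero, our stopping guarantees use a slower schedule.
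- Under this exploration condition, the optimal sample complexity is determined by the hardest subgroup, and F-CTSD attains it. The published constant is correct for one subgroup and too small by a factor of at least $M$ for $M\ge2$ subgroups.

Correctness follows from Chernoff's bound at fixed sample sizes. A single pathwise inequality gives termination and the upper bounds on sample size, both almost surely and in expectation.

## 1 Introduction

Clinical trials, policy pilots and online tests often serve subgroups that respond differently to the same treatment. An adaptive design saves samples by concentrating on informative treatments, but it may then almost never offer some treatment to some subgroup. Gan et al. (2026) therefore require a minimum allocation rate $q_{x,a}$ for every subgroup $x$ and treatment $a$, and propose the Fairness-Aware Contextual Track-and-Stop Design (F-CTSD).

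Their main result, Theorem 3, states that F-CTSD is fair, terminates, and has population-weighted error at most $\delta$. Their Theorem 1 is a lower bound on the sample size, and their Theorems 4 and 5 state that F-CTSD matches it asymptotically.

Proofs of such results usually combine a time-uniform deviation inequality, a tracking lemma, and a study of how the optimal allocation depends on the instance. We show that none of these is needed here. We also show that Theorems 3–5 of Gan et al. are false in their printed generality, so we prove corrected statements and justify each correction.

Our contributions are as follows.

1. **Sample Complexity Lower Bound.** One change of measure gives a lower bound for every set of subgroups. The full set yields the published bound, and a single subgroup yields the asymptotically sharp one (Theorem 1).

2. **Fairness and Correctness.** We prove the published main result, with the published algorithm, for Bernoulli or known-variance Gaussian rewards and positive $q_{x,a}$. Positivity is used only for termination, and a slower exploration schedule removes the need for it. For other exponential families the error bound is multiplied by $\log(e/\delta)$ (Theorem 2).

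3. **Sample Complexity Guarantees.** Under the same exploration condition, we bound the stopping time pathwise by counting atypical rounds. This gives the exact asymptotic sample complexity (Theorem 3).

4. **Counterexamples.** We show that the logarithmic factor and the exploration condition cannot be dropped (Section 6).

## 2 Related Work

This paper draws on work in adaptive experimental design, best arm identification, and sequential testing.

**Adaptive design and fairness.** F-CTSD combines the weighted error criterion of Simchi-Levi, Wang, and Xu (2024) with the fairness constraints and randomized sampling of Russo and Vannella (2024), who treat one subgroup with Gaussian rewards. Gan et al. defer their proofs to an appendix that their arXiv version does not contain. We therefore compare with the proofs available for related algorithms.

**Best arm identification.** Garivier and Kaufmann (2016) introduced Track-and-Stop. They characterize the optimal allocation, prove that it is continuous, and show that the sampling proportions converge to it. Degenne and Koolen (2019) replace continuity by upper hemicontinuity.

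The closest arguments to ours are those of Degenne, Koolen, and Ménard (2019) and Poiani, Bernasconi, and Celli (2025). We take from them the idea of adding up the *values* of the allocations played, by concavity. They obtain explicit finite-confidence bounds, which we do not. They use tracking lemmas, self-normalized concentration, sub-Gaussian rewards and bounded parameters.

Bounding a stopping time through an integrable random variable follows Qin, Klabjan, and Russo (2017) and Lattimore and Szepesvári (2020, Chapter 33). Summing the probabilities of bad rounds is the complete convergence of Hsu and Robbins (1947). It is standard in this area and is used, for example, by Degenne and Serré (2026).

Our simplification is to require only a one-sided multiplicative bound on the counts, of the type in Freedman (1973). It replaces both the tracking lemma and the forced-exploration lemma. The number of rounds in which it or the estimates fail then controls every random error term.

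**Stopping thresholds.** Correctness is usually derived from universal coding (Garivier and Kaufmann 2016), peeling (Magureanu, Combes, and Proutière 2014), or mixture martingales (Kaufmann and Koolen 2021). We keep two ingredients of these works, the reduction to two arms and the comparison with exponential variables. The threshold of F-CTSD is large enough for a union bound to finish the proof.

## 3 Fairness-Aware Experimental Design

### 3.1 Adaptive Experimental Design

There are $M\ge1$ subgroups and $K\ge2$ treatments, also called arms. In round $t$ a subgroup $x_t$ arrives, independently of the past, with $\mathbb P(x_t=x)=p_x>0$. The experimenter chooses an arm $a_t$ and observes a reward with mean $\theta_{x_t,a_t}$. Each subgroup has a unique best arm $a_x^*$.

Let $\mathcal H_t$ be the history. Let $N_x(t)$ count the arrivals of $x$, let $N_{x,a}(t)$ count those assigned to $a$, and let $\hat\theta_{x,a}(t)$ be their mean reward.

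Rewards come from a one-parameter canonical exponential family whose means form an open interval $I$. "Gaussian" always means a known common variance. For $u\in\mathbb R$ and $\lambda\in I$, put
$$d(u,\lambda)=\sup_{\xi\in\mathbb R}\{\xi u-\log\mathbb E_\lambda e^{\xi r}\}.$$
On $I\times I$ this is the Kullback–Leibler divergence. There it is continuous and satisfies $\partial_\lambda d(u,\lambda)=(\lambda-u)/\mathrm{Var}_\lambda(r)$.

We draw in advance an independent i.i.d. reward sequence for each pair $(x,a)$. Let $\bar r_{x,a,n}$ be the mean of its first $n$ terms, and let $Y_{x,a,n}=n\,d(\bar r_{x,a,n},\theta_{x,a})$. Chernoff's bound, applied on each side of the mean, gives
$$\mathbb P(Y_{x,a,n}\ge y)\le 2e^{-y}\qquad(y\in\mathbb R).\tag{1}$$

### 3.2 Fairness Constraints

Fix thresholds $q_{x,a}\ge0$ with $\sum_aq_{x,a}\le1$. We require strict inequality if some $q_{x,a}$ is zero, since fairness would otherwise forbid sampling that arm. Let $\Sigma_x$ be the set of probability vectors $w$ with $w_a\ge q_{x,a}$ for all $a$.

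**Definition 1** ($q$-fair $\delta$-weighted-PAC algorithm; Gan et al. 2026). An algorithm with stopping time $\tau\ge1$ and outputs $\hat a_x$ is $q$-fair $\delta$-weighted-PAC if, on every instance,

1. $\sum_xp_x\mathbb P(\hat a_x\ne a_x^*)\le\delta$;
2. $\mathbb E N_{x,a}(\tau)\ge q_{x,a}\mathbb E N_x(\tau)$ for all $x,a$;
3. $\tau<\infty$ almost surely.

## 4 The Fairness-Aware Contextual Track-and-Stop Design Algorithm

For $u\in\mathbb R^K$ with unique largest coordinate $u_a$, and $w\in[0,\infty)^K$, define
$$T(u,w)=\min_{b\ne a}\ \inf_{\lambda\le\lambda'\text{ in }I}\{w_ad(u_a,\lambda)+w_bd(u_b,\lambda')\}.\tag{2}$$
Set $T(u,w)=0$ if the largest coordinate is tied.

For $u\in I^K$, formula (2) equals the objective $\inf_{v\in\mathrm{Alt}(u)}\sum_cw_cd(u_c,v_c)$ of Gan et al., where $\mathrm{Alt}(u)$ consists of the mean vectors with a different best arm. Indeed, the closure of $\mathrm{Alt}(u)$ in $I^K$ is $\bigcup_{b\ne a}\{v_a\le v_b\}$, and the remaining coordinates can be left at $u$. By the formula for $\partial_\lambda d$, the inner infimum is attained at a common point $\lambda=\lambda'\in[u_b,u_a]$, the $w$-weighted mean of $u_a$ and $u_b$. This is Lemma 3 of Garivier and Kaufmann (2016).

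As an infimum of linear functions with nonnegative coefficients, $T(u,\cdot)$ is nondecreasing, positively homogeneous and superadditive.

### 4.1 Sampling Rule

In round $t$, for each $x$, choose measurably a maximizer $\omega_x(t)$ of $T(\hat\theta_x(t-1),\cdot)$ over $\Sigma_x$. If $\hat\theta_x(t-1)$ is undefined or lies outside $I^K$, we allow any element of $\Sigma_x$. Draw $a_t$ from $\pi_{x_t}(t)$, where
$$\pi_x(t)=(1-\epsilon_t)\,\omega_x(t)+\epsilon_t\,\pi_{x,c}\in\Sigma_x .$$

The constant policy $\pi_{x,c}$ gives each arm its threshold. It divides the remaining mass equally among the arms with zero threshold, or among all arms if there are none. All its coordinates are positive.

We allow any deterministic sequence $\epsilon_t\in(0,1]$ tending to zero. Our results on stopping assume the exploration condition
$$\text{all }q_{x,a}>0,\qquad\text{or}\qquad \frac1{\log t}\sum_{s\le t}\epsilon_s\to\infty.\tag{E}$$
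The published schedule $\epsilon_t=1/(2t^2)$ satisfies (E) when all thresholds are positive. The schedule $1/(2\sqrt t)$ of Russo and Vannella satisfies it for every $q$.

### 4.2 Stopping Rule

Let $Z_x(t)=T\big(\hat\theta_x(t),(N_{x,a}(t))_a\big)$, with $Z_x(t)=0$ while some arm of $x$ is unsampled. The stopping time $\tau_\delta$ is the first $t\ge3$ such that
$$\sum_x\hat p'_x(t)\,e^{-Z_x(t)}\le\frac{\delta}{t^{3K}},\qquad\text{where }\ \hat p'_x(t)=\frac{N_x(t)}t+4\sqrt{\frac{\log\log t}t}.\tag{3}$$
This is the published rule, which is undefined for $t<3$. Sampling does not depend on $\delta$, so we define all the $\tau_\delta$ on one infinite run.

### 4.3 Selection Rule

The algorithm outputs $\hat a_x=\arg\max_a\hat\theta_{x,a}(\tau_\delta)$.

## 5 Theoretical Analysis

We state the lower bound first, then the fairness and correctness guarantees, and finally the sample complexity. Complete proofs are in the Appendix. Write
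$$T_x=\max_{w\in\Sigma_x}T(\theta_x,w),\qquad T_q^*=\sum_xp_xT_x,\qquad \Gamma=\min_xp_xT_x .$$
These numbers are positive because $T(\theta_x,\pi_{x,c})>0$. The constant $T_q^*$ is the one used by Gan et al., and $\Gamma\le T_q^*/M$.

### 5.1 Sample Complexity Lower Bound

**Theorem 1** (Instance-dependent Lower Bound). *Let $\delta\in(0,1)$. For every $q$-fair $\delta$-weighted-PAC algorithm, every instance and every nonempty set $S$ of subgroups,*
$$\mathbb E[\tau]\ \sum_{x\in S}p_xT_x\ \ge\ \log\frac{\sum_{x\in S}p_x}{4\delta}.$$

**Remark 1.** Taking all subgroups gives $\mathbb E\tau\ge\log(1/(4\delta))/T_q^*$, which is Theorem 1 of Gan et al. Taking one subgroup that attains $\Gamma$ gives
$$\liminf_{\delta\to0}\frac{\mathbb E\tau_\delta}{\log(1/\delta)}\ge\frac1\Gamma\ge\frac M{T_q^*}.\tag{4}$$
Thus no valid algorithm attains the constant $1/T_q^*$ when $M\ge2$.

### 5.2 Fairness Guarantees

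Put $\kappa=1$ for Gaussian or Bernoulli rewards, and $\kappa=\log(e/\delta)$ for any other family.

**Theorem 2** (Fairness and Correctness). *For every instance and every $\delta\in(0,1)$, F-CTSD has the following properties.*

- ***Fairness.*** *For every stopping time $\sigma$ and all $x,a$,*
$$\mathbb E[N_{x,a}(\sigma)\mid x_1,x_2,\dots]\ge q_{x,a}\,\mathbb E[N_x(\sigma)\mid x_1,x_2,\dots].$$
- ***Correctness.*** *For every $x$, $\ \mathbb P(\tau_\delta<\infty,\ \hat a_x\ne a_x^*)\le\kappa\delta$.*
- ***Finite stopping.*** *Under (E), $\tau_\delta<\infty$ almost surely.*

*In particular, under (E), F-CTSD is $q$-fair $\kappa\delta$-weighted-PAC.*

**Remark 2.** Taking $\sigma=t$ gives the published per-round guarantee $\mathbb E[N_{x,a}(t)]/N_x(t)\ge q_{x,a}$. Since its denominator is random, we read its expectation as conditional on the arrivals. Our error bound holds for each subgroup separately, which is stronger than the weighted bound.

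**Remark 3.** To obtain error $\delta$ in an arbitrary family, run F-CTSD at the level $\delta'\in(0,1)$ solving $\delta'\log(e/\delta')=\delta$. Since $\log\delta'/\log\delta\to1$, the asymptotic sample complexity is unchanged.

### 5.3 Sample Complexity Guarantees

**Theorem 3** (Asymptotic Optimality). *Assume (E) and fix an instance. For each $g\in(0,\Gamma)$ there is an integrable random variable $W$, not depending on $\delta$, such that almost surely*
$$\tau_\delta\le\frac{\log(1/\delta)}g+W\qquad\text{for all }\delta\in(0,1).\tag{5}$$
*Hence $\mathbb E\tau_\delta<\infty$. Moreover, as $\delta\to0$,*
$$\limsup\frac{\tau_\delta}{\log(1/\delta)}\le\frac1\Gamma\ \text{ almost surely},\qquad \frac{\tau_\delta}{\log(1/\delta)}\to\frac1\Gamma\ \text{ in }L^1 .$$

**Remark 4.** We read Theorems 4 and 5 of Gan et al. as asymptotic upper bounds of $1/T_q^*$ on $\tau_\delta/\log(1/\delta)$, in expectation and almost surely. Under (E), Theorem 3 proves both when $M=1$. It refutes both on every instance with $M\ge2$, since $L^1$ convergence implies almost sure convergence along a subsequence. By (4) and Remark 3, the algorithm is nevertheless optimal, with constant $1/\Gamma$.

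## 6 Counterexamples

The following examples use $M=1$, the published stopping rule and the published schedule $\epsilon_t=1/(2t^2)$. They are verified in Appendix D and are not used in the proofs of Theorems 1–3.

**Example 1** (The factor $\kappa$). Take the family of densities proportional to $e^{\xi r}$ on $[0,1]$, with $K=2$, $q=(\frac12,\frac12)$ and $\theta_1>\theta_2$. There is $c>0$ such that the error probability is at least $c\,\delta\log(1/\delta)$ for all small $\delta$.

**Example 2** (Failure to stop without (E)). Take Bernoulli rewards, $K=3$ and $q=0$. For an admissible choice of maximizers, $\mathbb P(\tau_\delta=\infty)>0$.

**Example 3** (Infinite mean without (E)). Take unit-variance Gaussian rewards, $\theta=(1,0,0)$ and $q=(0,\frac13,\frac13)$. Then $\mathbb E\tau_\delta=\infty$ for every $\delta\in(0,1)$ and every choice of maximizers.

## 7 Conclusion

The analysis of F-CTSD reduces to a union bound over two sample sizes and a count of atypical rounds. Under (E), and with the adjustment of Remark 3 outside the Gaussian and Bernoulli families, the algorithm is fair, correct and asymptotically optimal, with sample complexity $\log(1/\delta)/\min_xp_xT_x$. We leave open whether, with zero thresholds, careful tie-breaking makes the published schedule stop almost surely. By Example 3, it cannot guarantee a finite expected sample size.

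## References

Bretagnolle, J.; and Huber, C. 1979. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47.

Degenne, R.; and Koolen, W. M. 2019. Pure exploration with multiple correct answers. *NeurIPS*.

Degenne, R.; Koolen, W. M.; and Ménard, P. 2019. Non-asymptotic pure exploration by solving games. *NeurIPS*.

Degenne, R.; and Serré, G. 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Freedman, D. 1973. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1.

Gan, G.; Zhang, L.; Cheng, Y.; Tang, Y.; Li, K.; Liu, X.; and Jiang, P. 2026. Fairness-aware design for contextual experiments: Guaranteeing reliability and equity in heterogeneous subgroups. *AAAI*. arXiv:2611.01867.

Garivier, A.; and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. *COLT*.

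Hsu, P. L.; and Robbins, H. 1947. Complete convergence and the law of large numbers. *PNAS*, 33.

Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.

Kaufmann, E.; and Koolen, W. M. 2021. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 22.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Magureanu, S.; Combes, R.; and Proutière, A. 2014. Lipschitz bandits: Regret lower bound and optimal algorithms. *COLT*.

Poiani, R.; Bernasconi, M.; and Celli, A. 2025. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.

Qin, C.; Klabjan, D.; and Russo, D. 2017. Improving the expected improvement algorithm. *NeurIPS*.

Russo, A.; and Vannella, F. 2024. Fair best arm identification with fixed confidence. arXiv:2408.17313.

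Simchi-Levi, D.; Wang, C.; and Xu, J. 2024. On experimentation with heterogeneous subgroups: An asymptotic optimal $\delta$-weighted-PAC design. Working paper, cited here as described by Gan et al. (2026).

## Appendix

### A Proof of Theorem 1

The argument is the usual change of measure. It uses two standard facts.

- If two instances have the same $p$ and means $\theta,\theta'$, and $\tau$ is almost surely finite under both with $\mathbb E_\theta\tau<\infty$, then the divergence between the laws of the stopped histories is $D=\sum_{x,a}\mathbb E_\theta[N_{x,a}(\tau)]\,d(\theta_{x,a},\theta'_{x,a})$. This is Wald's identity for the log-likelihood ratio (Kaufmann, Cappé, and Garivier 2016).
- For probability measures $P,P'$ and any event $F$, $\ P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Bretagnolle and Huber 1979).

We may assume $\mathbb E\tau<\infty$. Wald's identity gives $\mathbb EN_x(\tau)=p_x\mathbb E\tau$, so fairness says that the vector $\big(\mathbb EN_{x,a}(\tau)/(p_x\mathbb E\tau)\big)_a$ lies in $\Sigma_x$. Given $\eta>0$, we can therefore choose $\theta'_x\in\mathrm{Alt}(\theta_x)$ for $x\in S$, and $\theta'_x=\theta_x$ otherwise, so that
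$$D\le\mathbb E[\tau]\sum_{x\in S}p_xT_x+\eta .$$

For $x\in S$, the output $a_x^*$ is an error under $\theta'$. Thus
$$2\delta\ge\sum_{x\in S}p_x\big[\mathbb P_\theta(\hat a_x\ne a_x^*)+\mathbb P_{\theta'}(\hat a_x=a_x^*)\big]\ge\tfrac12e^{-D}\sum_{x\in S}p_x .$$
Take logarithms and let $\eta\to0$. ∎

### B Proof of Theorem 2

**Fairness.** Given $\mathcal H_{s-1}$ and all arrivals, $a_s=a$ has probability at least $q_{x_s,a}$. Multiply this inequality by $\mathbf 1\{x_s=x,\ \sigma\ge s\}$, which is determined by the conditioning. Then take expectations given the arrivals and sum over $s$.

**Correctness.** Fix $x$, and put $\gamma=3K-\frac12$ and $\beta_t=\log(t^\gamma/\delta)$. Since $4\sqrt{\log\log3}>1$, we have $\hat p'_x(t)\ge t^{-1/2}$ for $t\ge3$. So (3) forces $Z_x(\tau_\delta)\ge\beta_{\tau_\delta}>0$.

Suppose the output is $a\ne a_x^*$, and that these two arms have $n$ and $m$ samples. In (2), take $b=a_x^*$ and let $\lambda,\lambda'$ be the true means. This gives
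$$Y+Y'\ge\beta_t,\qquad\text{where }Y=Y_{x,a,n},\quad Y'=Y_{x,a_x^*,m},\quad t=\max(n+m,3)\le\tau_\delta .$$

For fixed $n,m\ge1$, the variables $Y,Y'$ are independent. We claim that
$$\mathbb P(Y+Y'\ge\beta_t)\le2\gamma t\,\kappa\,e^{-\beta_t}.\tag{6}$$

- *Gaussian rewards.* Here $2(Y+Y')$ is $\chi^2_2$, so the probability equals $e^{-\beta_t}$.
- *Bernoulli rewards.* Each of the $n+1$ values $u$ of $\bar r_{x,a,n}$ has probability at most $e^{-nd(u,\theta_{x,a})}$. Conditioning on $u$ and applying (1) to $Y'$ gives the bound $2(n+1)e^{-\beta_t}\le2te^{-\beta_t}$.
- *Other families.* By (1), $Y$ and $Y'$ are each stochastically dominated by $\log2$ plus a standard exponential variable. The probability is therefore at most $4(1+\beta_t-\log4)e^{-\beta_t}\le4\beta_te^{-\beta_t}$. Finally, $\beta_t\le\kappa\gamma\log t\le\kappa\gamma t/2$.

There are $K-1$ wrong arms, and at most $t$ pairs $(n,m)$ for each $t\ge3$. Summing (6) and comparing with an integral bounds the error probability by
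$$2(K-1)\gamma\,\kappa\delta\sum_{t\ge3}t^{2-\gamma}\ \le\ (K-1)2^{4-\gamma}\,\frac{\gamma}{\gamma-3}\,\kappa\delta\ \le\ 2^{-3/2}\cdot\frac{11}5\,\kappa\delta\ <\ \kappa\delta .$$

**Finite stopping.** This follows from (5), whose proof does not use Theorem 2. ∎

### C Proof of Theorem 3

Choose $\eta\in(0,1)$ with $(1-\eta)p_x(T_x-3\eta)>g$ for all $x$.

On a small closed box around $\theta_x$ in $I^K$, the best arm is constant. On that box, put $\lambda=\lambda'=zu_a+(1-z)u_b$ in (2). This expresses $T(u,w)$ as a minimum of a continuous function over $b$ and $z\in[0,1]$, so $T$ is jointly continuous. By compactness there is $\rho>0$, smaller than the radii of these boxes, such that
$$|T(u,w)-T(\theta_x,w)|\le\eta\quad\text{whenever }\|u-\theta_x\|_\infty\le\rho\text{ and }w\text{ is a probability vector}.\tag{7}$$

Let $A_{x,a}(t)=p_x\sum_{s\le t}\pi_{x,a}(s)$. Call a round $t\ge1$ *typical* if
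$$N_{x,a}(t)\ge(1-\eta)A_{x,a}(t)\quad\text{and}\quad|\hat\theta_{x,a}(t)-\theta_{x,a}|\le\rho\qquad\text{for all }x,a .$$
Let $B\ge1$ be the number of atypical rounds, counting round $0$ as atypical.

**Step 1: $B$ is integrable.** We have $\pi_{x,a}(s)\ge\max(q_{x,a},\epsilon_s\pi_{x,c,a})$. So by (E), every $A_{x,a}(t)$ is at least a deterministic $m_t>0$ with $m_t/\log t\to\infty$.

Fix $(x,a)$ and drop the subscripts. An indicator $J$ with mean $\alpha$ satisfies $\mathbb Ee^{-\eta J}\le e^{-(1-e^{-\eta})\alpha}$. Applying this conditionally in each round gives
$$\mathbb E\exp\{(1-e^{-\eta})A(t)-\eta N(t)\}\le1 .$$
If $N(t)<(1-\eta)A(t)$, the exponent is at least $\eta^2m_t/2$, because $1-e^{-\eta}\ge\eta-\eta^2/2$. Otherwise $N(t)\ge(1-\eta)m_t$.

By Markov's inequality and (1), the pair $(x,a)$ makes round $t$ atypical with probability at most
$$e^{-\eta^2m_t/2}+\sum_{n\ge(1-\eta)m_t}2e^{-cn},\qquad c=\min_\pm d(\theta_{x,a}\pm\rho,\theta_{x,a})>0 .$$
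This is summable in $t$, so $\mathbb EB<\infty$.

**Step 2: every late typical round satisfies the stopping rule.** If round $s-1$ is typical, two applications of (7) show that $T(\theta_x,\omega_x(s))\ge T_x-2\eta$. This covers all but $B$ values of $s$, and the remaining terms are nonnegative.

At a typical round $t$, monotonicity, homogeneity and (7) give the first inequality below. Superadditivity gives the second.
$$\begin{aligned}
\frac{Z_x(t)}{(1-\eta)p_x}&\ge T\Big(\theta_x,\sum_{s\le t}\pi_x(s)\Big)-\eta t\\
&\ge\sum_{s\le t}(1-\epsilon_s)\,T(\theta_x,\omega_x(s))-\eta t\\
&\ge(T_x-3\eta)\,t-T_x\Big(B+\sum_{s\le t}\epsilon_s\Big).
\end{aligned}$$

Both $\sum_{s\le t}\epsilon_s$ and $\log t$ are $o(t)$. By the choice of $\eta$, there is a deterministic $C>0$ such that, for all $x$ and all typical $t$,
$$Z_x(t)\ge gt-CB+\log\big((1+4M)t^{3K}\big).$$

Since $\sum_x\hat p'_x(t)\le1+4M$, rule (3) holds at every typical $t\ge3$ with $gt\ge\log(1/\delta)+CB$. Any $B+1$ consecutive rounds include a typical one. This proves (5) with $W=CB/g+B+3$.

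**Step 3: limits.** Let $X_\delta=\tau_\delta/\log(1/\delta)-1/\Gamma$. Letting $\delta\to0$ and then $g\uparrow\Gamma$ along a sequence in (5) gives $\limsup X_\delta\le0$ almost surely and $\mathbb EX_\delta^+\to0$.

By Theorem 2, we may apply Theorem 1 at level $\kappa\delta$. Since $\log(\kappa\delta)/\log\delta\to1$, this gives $\liminf\mathbb EX_\delta\ge0$. Hence $\mathbb E|X_\delta|=2\mathbb EX_\delta^+-\mathbb EX_\delta\to0$. ∎

### D Verification of the Counterexamples

We drop the subgroup index.

**Example 1.** Sampling is uniform, so with probability $1/8$ the first three arms are $1,1,2$. Let $U$ be the sum of the two rewards of arm 1, and let $1-V$ be the reward of arm 2. If $U,V\le1/4$, the wrong arm leads and
$$Z(3)=2d(U/2,\lambda)+d(1-V,\lambda),\qquad\lambda=(U+1-V)/3\in[\tfrac14,\tfrac5{12}].$$

The densities with means in this interval are bounded by a constant $C$. Taking $\xi=\mp1/u$ in the definition of $d$ shows that $d(u,\lambda)$ and $d(1-u,\lambda)$ are both at least $-\log(eCu)$. Thus $e^{-Z(3)}\le(eC)^3U^2V$. The algorithm therefore stops wrongly at time 3 whenever, in addition, $U^2V\le c_0\delta$ for a suitable constant $c_0>0$.

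The density of $U$ at $s\in[0,1]$ is at least a constant times $s$. Hence $(U^2,V)$ has a density bounded below on $[0,\frac1{16}]\times[0,\frac14]$. For small $\delta$, the part of this rectangle where the product is at most $c_0\delta$ has area at least $c_0\delta\log(1/(64c_0\delta))$. ∎

Multiplying the right side of (3) by a constant changes only $c_0$. For this family, the constant in Proposition 12 of Garivier and Kaufmann (2016) must therefore also be allowed to depend on $\delta$.

**Example 2.** When the empirical best arm is tied, every allocation is a maximizer. Choose $(1,0,0)$. With positive probability, the first three rounds play arms $1,2,3$ and return rewards $0,1,1$. Since $\prod_t(1-\epsilon_t)>0$, with positive probability only arm 1 is played afterwards. Then $\hat\theta_1<\hat\theta_2=\hat\theta_3=1$ forever, so $Z(t)=0$ and (3) never holds. ∎

**Example 3.** Let $\tilde{\mathbb P}$ be the law of a modified run that plays arms $1,2,3$ first and then draws from $\pi(s)$ conditioned on $\{2,3\}$. For $G>0$, let $F$ be the event
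$$\bar r_{1,1}\le-G-2\qquad\text{and}\qquad Y_{a,n}\le\tfrac52\log(n+1)\ \text{ for }a=2,3\text{ and all }n .$$
The second condition is independent of the first and does not involve $G$. It has positive probability by (1) and independence of the arms, since $2\sum_{n\ge1}(n+1)^{-5/2}<1$. On $F$, the modified run has $|\hat\theta_2|,|\hat\theta_3|\le2$ and $Z(t)\le5\log t<\beta_t$ for $t\ge3$, so it never stops.

For $s\ge4$ let $\Delta_s=\hat\theta_2(s-1)-\hat\theta_3(s-1)$, which is almost surely nonzero. The cost of a pair in (2) is
$$\frac{(u_a-u_b)^2\,w_aw_b}{2(w_a+w_b)}.$$
On $F$, at a maximizer, the pair formed by the leader and arm 1 costs no more than the pair $\{2,3\}$. Otherwise, moving a little mass from arm 1 to arm 2 would raise the minimum. Hence $G^2\omega_1(s)/6\le\Delta_s^2/8$, and
$$\pi_1(s)\le\Delta_s^2/G^2+\epsilon_s .$$

Whatever the value of $\bar r_{1,1}$, arms 2 and 3 each have probability at least $1/3$ in every round after the third. So each has at least $s/6$ samples before round $s$, except with probability exponentially small in $s$. Doob's $L^2$ inequality for the backward martingale of sample means gives $\mathbb E\sup_{n\ge k}\bar r_{a,n}^2\le4/k$ for $a=2,3$. Since $\Delta_s^2\le16$ on $F$, it follows that $\tilde{\mathbb E}[\Delta_s^2\mid F]\le C/s$, with $C$ independent of $G$.

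On the paths of the modified run, the likelihood ratio of the true run up to time $t$ is
$$\pi_1(1)\,\pi_2(2)\,\pi_3(3)\prod_{s=4}^t(1-\pi_1(s)).$$
The first three factors have product at least $1/54$. Also $1-\pi_1(s)\ge e^{-2\pi_1(s)}$, because $\pi_1(s)\le1/3$. By Jensen's inequality,
$$\mathbb P(\tau_\delta>t)\ge\frac{\tilde{\mathbb P}(F)}{54}\exp\Big\{-2\sum_{s=4}^t\tilde{\mathbb E}[\pi_1(s)\mid F]\Big\}\ge c_G\,t^{-2C/G^2}$$
for some $c_G>0$. When $G^2\ge2C$, the sum over $t$ diverges. ∎
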